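# Personalized Federated Learning with Latent Contexts: The Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered personalization guides each client with one of $K$ context models, in the hope that training then converges faster. We determine how much faster for $L$-smooth convex losses. Suppose that $N$ clients spend $T$ gradient queries each, and compete with the best personalized models whose $k$-means cost is at most $\delta^2$ around $K$ unknown centers of norm at most $D$. For every $K\ge2$, the minimax excess loss of deterministic algorithms is, up to universal constants,

$$\frac{L}{T^2}\Big(\delta^2+D^2\min\Big\{1,\ \frac KN+\frac{\ln K}{T}\Big\}\Big).$$

Randomization gains at most a polylogarithmic factor. No separation, initialization, balance or strong convexity is assumed, and one algorithm attains the rate for all $K$ and $\delta$ at once. The result concerns gradient queries: the algorithm's computation between queries is not polynomial.

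## 1 Introduction

Personalized federated learning (PFL) trains one model per client and relies on the other clients to make that task easier. The usual device is a shared model toward which the personalized ones are pulled. One shared model is of little use when the clients come from several latent contexts. Tang, Guo and Guo [2022] therefore proposed *CGPFL*, which keeps $K$ context models, pulls each client toward the nearest one, and updates the contexts by $k$-means. They argue that the extra contexts speed up convergence, and they choose $K$ by balancing the $k$-means cost against a complexity term.

Their convergence analysis establishes approximate stationarity of a non-convex objective. It relies on the clustering settling after a few rounds, and it has no matching lower bound. The underlying question remains open: *how much can latent contexts reduce the work needed to train good personalized models?*

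The difficulty is that neither the contexts nor the assignments are known. Trying every context multiplies a client's work by $K$. Solving a client's problem need not reveal its context, because a convex loss can have near-minimizers that are far apart.

We answer the question for smooth convex losses. Accelerated local training has error $O(L(\delta^2+D^2)/T^2)$. Collaboration replaces $D^2$ by two smaller terms. The term $D^2K/N$ pays for *learning the contexts* and is shared among the clients. The term $D^2\ln K/T$ pays for *identifying one's own context* and is not shared.

Our contributions are as follows.

- We design an accelerated contextualized method, *ACPFL*. Up to these two terms, its loss is at most the **global** optimum of the regularized $k$-means objective with weight of order $L/T^2$, for every $K$ simultaneously.
- We prove matching lower bounds for every $N,T,K,\delta$ and $D$. The identification term is absent for one context and appears as soon as there are two.
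- We show that the same lower bounds hold for randomized algorithms, up to logarithmic factors.
- We obtain the optimal criterion for the number of contexts. The algorithm attains its minimum without tuning.

## 2 Related Work

Existing guarantees for clustered federated learning need more structure or concern other quantities. IFCA [Ghosh et al., 2020] assumes separated clusters and a good initialization, and each client evaluates all $K$ models. Werner et al. [2023] assume separated gradients. Mansour et al. [2020] bound the generalization error of user clustering. Ding et al. [2024] extend $k$-means++ to strongly convex losses, with an approximation factor that grows with the condition number.

Optimal algorithms are known for the objective with one center [Hanzely et al., 2020], and accelerated ones for known clusters [Lyu et al., 2022]. A single center can be learned across tasks by proximal updates [Denevi et al., 2019; Khodak et al., 2019; Dinh et al., 2020], and we use such an update. The closest work on several unknown centers is by Srinivas and Blum [2024]. They treat the solver as a black box and lose a factor $O(K)$ on i.i.d. instances, or $O(K^4\ln^2K)$ online against moving centers. Our dependence on $K$ is additive.

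The exponent three was recently established for *one* loss on a *known* $\ell_1$ ball. Ouyang [2026] proved it for quadratics. Martínez-Rubio et al. [2026] and Loginov et al. [2026] proved it in general up to logarithms, answering a question of Guzmán [2015]. The alternative between a descent step and a deep cut in our Lemma 2 appears in Martínez-Rubio et al. and builds on level methods [Lemaréchal et al., 1995]. In our problem the set of good models is unknown and must be learned from other losses. We also need a guarantee at all radii at once, with no logarithmic loss.

Our cutting rule is a softened center-of-gravity method; related ideas appear in Gilad-Bachrach et al. [2004] and Liu et al. [2021]. The server uses exponential weights [Vovk, 1990]. The lower bounds use resisting oracles [Nemirovski and Yudin, 1983], local smoothing [Guzmán and Nemirovski, 2015] and hidden directions [Woodworth and Srebro, 2016].

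## 3 Problem Formulation

There are $N$ clients with losses $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$. Norms are Euclidean, $B$ is the unit ball, and $\xi$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

**Assumption 1** (smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

For personalized models $\Theta=[\theta_1,\dots,\theta_N]$ and context models $\Omega=[\omega_1,\dots,\omega_K]$, write

$$F(\Theta)=\frac1N\sum_{i=1}^Nf_i(\theta_i),\qquad cost(\Theta,\Omega;K)=\frac1N\sum_{i=1}^N\min_{k\in[K]}\|\theta_i-\omega_k\|^2 .$$

The single-level form of the CGPFL objective is $F$ plus a multiple of $cost$.

**Definition 1** (budget). *A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm with budget $T\geq1$ makes at most $NT$ queries in total, choosing clients and points adaptively, and outputs $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_N]$.*

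**Definition 2** (excess loss). *Let $\delta\ge0$ and $D>0$. The class $\mathcal C(K,\delta,D)$ consists of all $\Theta$ such that $cost(\Theta,\Omega;K)\le\delta^2$ for some $\Omega$ with $\max_k\|\omega_k\|\le D$. The excess loss is*

$$F(\hat\Theta)-\min_{\Theta\in\mathcal C(K,\delta,D)}F(\Theta).$$

The output need not lie in the class. We write $\mathcal E_{\rm det}$ for the minimax excess loss of deterministic algorithms under Assumption 1, in the worst case over the dimension. We write $\mathcal E_{\rm rand}$ for the corresponding expected excess loss of randomized algorithms.

## 4 Design of *ACPFL*

The server does not commit to a clustering. It treats each assignment of clients to contexts as a hypothesis, which maintains its own context models and proposes one to the next client. The server merges all proposals into one convex set of Gaussian width $O(D)$. The client then runs an accelerated method whose cost depends on this width and not on the number of proposals.

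### 4.1 *ACPFL*: Algorithm

Let $n$ be the largest power of two not exceeding $\max\{1,T/1800\}$, so that $n\ge T/3600$. Set

$$\lambda=\frac{128L}{n^2},\qquad \tau=\frac{5\lambda D^2}{n}.$$

We have not optimized the constants.

**Proposition 1** (local solver). *Let $w>0$ and let $\mathcal Z\subset wB$ be compact, convex and symmetric, with $\mathbb E\max_{v\in\mathcal Z}\langle\xi,v\rangle\le w$. A deterministic procedure makes at most $T$ queries to a convex $L$-smooth function $f$ and returns $\hat\theta$ such that*

$$f(\hat\theta)\le \hat f(u)+\frac\lambda2\Big(\|u-tv\|^2+\frac{t^2w^2}{n}\Big)\qquad\text{for all }u\in\mathbb R^d,\ v\in\mathcal Z,\ t\ge0. \tag{1}$$

*Here $\hat f\le f$ is the maximum of the tangents of $f$ at the queried points.*

Since (1) is stated in terms of $\hat f$, the server can score every hypothesis with no further queries.

A hypothesis is a vector $z\in[N]^N$. The prior on hypotheses is

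$$\pi(z)=\frac1N\sum_{K=1}^NK^{-N}\,\mathbf 1\{z\in[K]^N\}.$$

---

**Algorithm 1: *ACPFL***

**Input:** $L,D,T$. Initialize $\omega_k^z=0$ for all $z$ and $k\in[N]$.

For $i=1,\dots,N$:

1. Set $p_i(z)\propto\pi(z)\exp\big(-\sum_{j<i}\ell_j^z/\tau\big)$. The proposal of hypothesis $z$ is $x_i^z=\omega^z_{z_i}$.
2. With $q$ ranging over all distributions on hypotheses, form
$$\mathcal Z_i=\mathrm{conv}\Big\{\pm\frac{\sum_zq(z)\,x_i^z}{\sqrt{1+\mathrm{KL}(q\|p_i)}}\Big\}.$$
3. Client $i$ runs the local solver with $\mathcal Z_i$ and $w=3D$. It keeps $\hat\theta_i$ and uploads $\hat f_i$.
4. For each $z$, let $\ell_i^z$ and $u_i^z$ be the minimum value and the minimizer of $u\mapsto\hat f_i(u)+\frac\lambda2\|u-x_i^z\|^2$.
5. For each $z$, replace $\omega^z_{z_i}$ by the projection of $(x_i^z+u_i^z)/2$ onto $DB$.

**Output:** $\hat\Theta$.

---

### 4.2 Convergence Analysis

**Theorem 4.1** (Convergence of *ACPFL*). *Under Assumption 1, Algorithm 1 makes at most $T$ queries to each client and has the following guarantees.*

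- *For every $K$, every $\Theta$ and every $\Omega$ with $\max_k\|\omega_k\|\le D$,*
$$F(\hat\Theta)\le F(\Theta)+\frac{CL}{T^2}\Big(cost(\Theta,\Omega;K)+\frac{KD^2}{N}+\frac{D^2\ln(2K)}{T}\Big). \tag{2}$$
- *For every client $i$ and every $u\in\mathbb R^d$,*
$$f_i(\hat\theta_i)\le f_i(u)+\frac{CL}{T^2}\|u\|^2. \tag{3}$$

*For $K=1$, a variant with a single hypothesis satisfies (2) without its last term.*

**Remark 4.1.** Minimizing (2) over $\Theta$ and $\Omega$ compares the output with the global optimum of the non-convex clustered objective. By (3), every client also retains the guarantee of accelerated local training [Nesterov, 1983], up to a constant. This protects it against negative transfer. The proof is in Appendix A.

### 4.3 Lower Bounds

**Theorem 4.2** (Lower bounds). *The following hold for all $N,T,\delta,D$, even if the algorithm knows $K$ and $\delta$.*

1. *For $K\ge1$,* $\displaystyle\ \mathcal E_{\rm det}\ge\mathcal E_{\rm rand}\ge\frac{cL}{T^2}\Big(\delta^2+D^2\min\Big\{1,\frac KN\Big\}\Big)$.
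2. *For $K\ge2$,* $\displaystyle\ \mathcal E_{\rm det}\ge\frac{cLD^2}{T^2}\min\Big\{1,\frac{\ln K}{T}\Big\}$.
3. *For $K\ge2$,* $\displaystyle\ \mathcal E_{\rm rand}\ge\frac{cLD^2}{T^3\ln^3(2NT)}$.

*Part 1 remains true under the promise that some $\Theta\in\mathcal C(K,\delta,D)$ minimizes every $f_i$. So does part 2 when $K\ge\max\{4,\ln^2(2N)\}$.*

The proof is in Appendix B. Every $\Theta$ in the class satisfies $\frac1N\sum_i\|\theta_i\|^2\le2\delta^2+2D^2$. Combining (2), (3) and Theorem 4.2 therefore gives our main result.

**Corollary 4.3** (The optimal rate). *For every $K\ge2$,*

$$\mathcal E_{\rm det}\asymp\frac{L}{T^2}\Big(\delta^2+D^2\min\Big\{1,\frac KN+\frac{\ln K}{T}\Big\}\Big),$$

*and $\mathcal E_{\rm rand}$ is within a factor $C\ln^4(2NT)$ of this rate. For $K=1$, both are of order $L(\delta^2+D^2/N)/T^2$.*

**Remark 4.2.** With one context and $\delta=0$, adding clients drives the error to zero at a fixed budget. With two contexts, no deterministic algorithm beats order $LD^2/T^3$, however many clients take part. When $2\le K\le N$ and $\epsilon\le LD^2/\ln^2K$, the budget needed for excess loss $\epsilon$ is of order

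$$1+\sqrt{\frac{L(\delta^2+D^2K/N)}{\epsilon}}+\Big(\frac{LD^2\ln K}{\epsilon}\Big)^{1/3}.$$

The $\sqrt K$ speedup reported by Tang et al. concerns a normalized gradient of their inner objective, which is a different criterion. In terms of loss, more contexts help only by lowering $\delta$.

### 4.4 The Number of Contexts

Let $\Theta^*$ consist of minimizers of the losses, and let $cost_K$ be its optimal $K$-means cost with centers in $DB$. By (2),

$$F(\hat\Theta)-F(\Theta^*)\le\frac{CL}{T^2}\min_{K\ge1}\Big\{cost_K+\frac{KD^2}{N}+\frac{D^2\ln(2K)}{T}\Big\}.$$

This is the counterpart, for convergence, of the criterion in *CGPFL-Heur*. It has no weight to tune, and the algorithm never estimates $cost_K$.

The clients need not form true clusters. For example, suppose that $cost_K=O(D^2K^{-2/s})$, as for models on a regular $s$-dimensional set. Taking $K\asymp N^{s/(s+2)}$ gives error

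$$O\Big(\frac{LD^2}{T^2}\Big(N^{-2/(s+2)}+\frac{\ln(2N)}{T}\Big)\Big).$$

## 5 Conclusion

We determined the gradient complexity of smooth convex PFL with latent contexts. It has three parts: personalization, learning the contexts, and identifying them.

The result has limits. Gradients are exact, clients are visited sequentially, and the server maintains $N^N$ hypotheses. Whether polynomial time suffices for the same rate is open. Under the additional promise that the comparator minimizes every loss, we have determined the rate only for $K=1$ and for $K\ge\max\{4,\ln^2(2N)\}$.

## A Analysis of Convergence

### A.1 The Local Solver

We use two published inequalities.

**(G)** A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean [Grünbaum, 1960; Lovász and Vempala, 2007].

**(M)** For a compact convex set $Z\subset\mathbb R^d$ and $\sigma>0$ [McMullen, 1991; Vitale, 1996],

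$$W:=(2\pi\sigma^2)^{-d/2}\int e^{-\mathrm{dist}(x,Z)^2/2\sigma^2}\,dx\le\exp\Big(\frac1\sigma\,\mathbb E\max_{v\in Z}\langle\xi,v\rangle\Big).$$

For an integer $j\ge1$, let $[\,\cdot\,]_j$ be the norm with unit ball

$$\mathcal K_j=B+\frac{\sqrt j}{w}\mathcal Z .$$

**Lemma 1** (few deep cuts). *Fix $r>0$ and $j\geq1$. There is a rule that chooses $a_s\in\mathbb R^d$ from previously supplied unit vectors $e_1,\dots,e_{s-1}$ and has the following property. If some $u\in r\mathcal K_j$ satisfies $\langle e_s,a_s-u\rangle\ge r/\sqrt j$ for $s=1,\dots,S$, then $S\le40j$.*

*Proof.* Let $\sigma=r/(4\sqrt j)$ and $Z=(r\sqrt j/w)\mathcal Z$. Start from the density $\nu_1\propto e^{-\mathrm{dist}(x,Z)^2/2\sigma^2}$. Let $a_s$ be the mean of $\nu_s$, and define

$$\nu_{s+1}\propto\nu_se^{-\psi_s},\qquad\psi_s(x)=\Big(\frac{\langle e_s,x-a_s\rangle}{\sigma}+2\Big)_+ .$$

All these densities are log-concave.

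Let $\mu=\mathcal N(u,\sigma^2I)$, and choose $v\in Z$ with $\|u-v\|\le r$. By (M), $\ln W\le r\sqrt j/\sigma=4j$. Hence

$$\mathrm{KL}(\mu\|\nu_1)\le-\frac d2+\frac{\mathbb E\|u+\sigma\xi-v\|^2}{2\sigma^2}+\ln W\le\frac{r^2}{2\sigma^2}+4j=12j .$$

Each update changes the divergence by

$$\mathrm{KL}(\mu\|\nu_{s+1})-\mathrm{KL}(\mu\|\nu_s)=\mathbb E_\mu\psi_s+\ln\mathbb E_{\nu_s}e^{-\psi_s}.$$

Since $\langle e_s,u-a_s\rangle\le-4\sigma$, the first term is at most $\mathbb E(\xi_1-2)_+<0.06$. By (G), $\psi_s\ge2$ with $\nu_s$-probability at least $1/e$. The second term is therefore at most $\ln\big(1-(1-e^{-2})/e\big)<-0.38$.

The divergence is nonnegative and falls by more than $0.3$ at each step, so $S\le40j$. ∎

The solver maintains a point $y$, a number $U\ge f(y)$, and the maximum $\hat f$ of all tangents seen so far. The number $U$ never increases. Thus the *gap function*

$$\Gamma(u)=U-\hat f(u)$$

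is concave in $u$, and it never increases over time at any $u$.

If a query at $x$ returns a zero gradient, the solver sets $(y,U)=(x,f(x))$ and stops. Then $\Gamma\le0$ everywhere and (1) holds. We exclude this case below.

**Lemma 2** (one phase). *Suppose that $\varepsilon\ge Lr^2/j^2$ and $\Gamma\le128\varepsilon$ on $r\mathcal K_j$. Then $300j$ further queries achieve $\Gamma\le\varepsilon$ on $r\mathcal K_j$.*

*Proof.* Start a fresh copy of the rule in Lemma 1 and put $\alpha=1/j$. In each iteration, let $a$ be the rule's current point and query

$$x=(1-\alpha)y+\alpha a .$$

Let $g=\nabla f(x)$, and add the tangent $\ell$ at $x$ to $\hat f$. By smoothness, $V:=f(x)-\|g\|^2/2L$ is at least $f(x-g/L)$. There are two cases.

- *Descent.* If $V\le U-\alpha\varepsilon/2$, set $(y,U)=(x-g/L,V)$.
- *Cut.* Otherwise, supply $g/\|g\|$ to the rule.

Suppose that after $300j$ iterations some $u\in r\mathcal K_j$ has $\Gamma(u)>\varepsilon$. Each descent lowers $\Gamma(u)$ by at least $\varepsilon/2j$, so there are at most $254j$ descents.

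Since $\Gamma(u)$ never increases, every iteration has $\ell(u)<U-\varepsilon$. Also $\ell(y)\le f(y)\le U$. In a cut iteration it follows that

$$U-\frac{\alpha\varepsilon}2+\frac{\|g\|^2}{2L}<f(x)=(1-\alpha)\ell(y)+\alpha\ell(a)\le U-\alpha\varepsilon+\alpha\langle g,a-u\rangle .$$

Rearranging and using the AM–GM inequality gives

$$\alpha\langle g,a-u\rangle>\frac{\alpha\varepsilon}{2}+\frac{\|g\|^2}{2L}\ge\|g\|\sqrt{\frac{\alpha\varepsilon}{L}} .$$

Thus $\langle g/\|g\|,a-u\rangle\ge\sqrt{\varepsilon j/L}\ge r/\sqrt j$. Lemma 1 allows at most $40j$ cuts, so there are at most $294j$ iterations, a contradiction. ∎

Running a phase at every radius would cost a logarithmic factor. Concavity shows that one radius suffices.

**Lemma 3** (all radii at once). *Suppose that $\Lambda\ge128L/j^2$ and $\Gamma(u)\le\Lambda[u]_j^2$ for all $u$. Then at most $300j$ further queries achieve $\Gamma(u)\le\frac\Lambda2[u]_j^2$ for all $u$.*

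*Proof.* Let $\mathcal V=\{u:\Gamma(u)>\frac\Lambda2[u]_j^2\}$. This set is known to the solver and does not contain $0$. If it is empty, we are done.

Take $u_1,u_2\in\mathcal V$ with norms $r_1=[u_1]_j\le r_2=[u_2]_j$. Put $t=r_1/r_2$ and $u=(1-t)u_1+tu_2$, so that $[u]_j\le2r_1$. By concavity and $\Gamma(u_1)>0$,

$$\frac\Lambda2r_1r_2<t\,\Gamma(u_2)\le\Gamma(u)\le4\Lambda r_1^2 .$$

Hence $r_2<8r_1$. So $s=\inf_{u\in\mathcal V}[u]_j$ is positive, and $\mathcal V\subset8s\mathcal K_j$.

Apply Lemma 2 with $r=8s$ and $\varepsilon=\Lambda s^2/2$. Its hypotheses hold because $\varepsilon\ge64Ls^2/j^2$ and $\Gamma\le64\Lambda s^2=128\varepsilon$ on $r\mathcal K_j$. Afterwards, every $u\in\mathcal V$ has $\Gamma(u)\le\Lambda s^2/2\le\frac\Lambda2[u]_j^2$. Points outside $\mathcal V$ keep the desired bound because $\Gamma$ never increases. ∎

*Proof of Proposition 1.* For $j=1,2,4,\dots,n$ we establish

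$$\Gamma(u)\le\frac{64L}{j^2}[u]_j^2\qquad\text{for all }u. \tag{4}$$

First query $0$, obtain $g=\nabla f(0)$, and set $y=-g/L$ and $U=f(0)-\|g\|^2/2L$. Since $\mathcal K_1\subset2B$,

$$\Gamma(u)=-\frac{\|g\|^2}{2L}-\langle g,u\rangle\le\frac L2\|u\|^2\le2L[u]_1^2 .$$

This proves (4) for $j=1$.

Suppose that (4) holds for $j$. Since $\mathcal K_{2j}\subset\sqrt2\,\mathcal K_j$, we have $\Gamma(u)\le512L(2j)^{-2}[u]_{2j}^2$. Three applications of Lemma 3 give (4) for $2j$.

The total number of queries is at most $1+900(2n-2)\le T$. Return $\hat\theta=y$. For $v\in\mathcal Z$ and $t\ge0$,

$$[u]_n\le\max\Big\{\|u-tv\|,\ \frac{tw}{\sqrt n}\Big\}.$$

Together with $f(y)\le U$ and (4), this gives (1). ∎

### A.2 Convergence Rate

*Proof of Theorem 4.1.*

**Step 1: the set $\mathcal Z_i$ has small width.** All proposals lie in $DB$, so $\mathcal Z_i\subset DB$. Define

$$Y=\ln\sum_zp_i(z)\exp\Big(\frac{\langle\xi,x_i^z\rangle^2}{4D^2}\Big)\ge0 .$$

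Each exponential has expectation at most $\sqrt2$, so $\mathbb EY\le\ln\sqrt2<1$. Write $\bar x_q=\sum_zq(z)x_i^z$. Jensen's inequality and the Gibbs variational inequality give

$$\langle\xi,\bar x_q\rangle^2\le4D^2\big(\mathrm{KL}(q\|p_i)+Y\big)\le4D^2\big(1+\mathrm{KL}(q\|p_i)\big)(1+Y).$$

Therefore $\mathbb E\max_{v\in\mathcal Z_i}\langle\xi,v\rangle\le2D\sqrt{1+\mathbb EY}\le3D$, and Proposition 1 applies. Taking $t=0$ in (1) proves (3).

**Step 2: the clients compete with every hypothesis.** The function

$$\hat F_i(x)=\min_u\Big\{\hat f_i(u)+\frac\lambda2\|u-x\|^2\Big\}$$

is convex, and $\hat F_i(x_i^z)=\ell_i^z$. Apply (1) with $t=\sqrt{1+\mathrm{KL}(q\|p_i)}$ and $v=\bar x_q/t$, and minimize over $u$. Since $9\lambda D^2/2n\le\tau$,

$$f_i(\hat\theta_i)\le\hat F_i(\bar x_q)+\tau\big(1+\mathrm{KL}(q\|p_i)\big)\le\sum_zq(z)\ell_i^z+\tau\,\mathrm{KL}(q\|p_i)+\tau .$$

Choosing $q(z)\propto p_i(z)e^{-\ell_i^z/\tau}$ yields

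$$f_i(\hat\theta_i)\le\tau-\tau\ln\sum_zp_i(z)e^{-\ell_i^z/\tau}.$$

The logarithms telescope over $i$ to $\ln\sum_z\pi(z)e^{-\sum_i\ell_i^z/\tau}$.

We may assume $K\le N$, after discarding unused centers. Every $z\in[K]^N$ has $\ln(1/\pi(z))\le N\ln K+\ln N$. For every such $z$, it follows that

$$F(\hat\Theta)\le\frac1N\sum_i\ell_i^z+\tau(2+\ln K). \tag{5}$$

**Step 3: one hypothesis competes with $(\Theta,\Omega)$.** Let $z_i$ index a center of $\Omega$ nearest to $\theta_i$. Fix $i$, abbreviate $x=x_i^z$ and $\omega=\omega_{z_i}$, and define

$$H(a)=\lambda\|a-x\|^2+\min_u\big\{\hat f_i(u)+\lambda\|u-a\|^2\big\}.$$

Minimizing first over $a$ and then over $u$ shows that $H$ has minimum value $\ell_i^z$, attained at $m=(x+u_i^z)/2$. The function $H$ is $2\lambda$-strongly convex, and $\hat f_i\le f_i$. Hence

$$\ell_i^z+\lambda\|\omega-m\|^2\le H(\omega)\le\lambda\|\omega-x\|^2+f_i(\theta_i)+\lambda\|\theta_i-\omega\|^2 .$$

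The updated context model $x^+$ is the projection of $m$ onto $DB$, so $\|\omega-x^+\|\le\|\omega-m\|$. Thus

$$\ell_i^z\le f_i(\theta_i)+\lambda\|\theta_i-\omega\|^2+\lambda\big(\|\omega-x\|^2-\|\omega-x^+\|^2\big).$$

The last term telescopes over the clients of each context, starting from $x=0$. Consequently,

$$\frac1N\sum_i\ell_i^z\le F(\Theta)+\lambda\,cost(\Theta,\Omega;K)+\frac{\lambda KD^2}{N}. \tag{6}$$

Combining (5), (6) and $n\ge T/3600$ proves (2).

For $K=1$, keep only the hypothesis $z=(1,\dots,1)$. Run the local solver with $\mathcal Z=\{0\}$ and with the origin moved to $x_i^z$. Then (1) with $t=0$ gives $f_i(\hat\theta_i)\le\ell_i^z$, and (6) finishes the proof. ∎

## B Proof of the Lower Bounds

### B.1 Hard Functions

Put $M=16T$. Call a client *light* if it receives fewer than $M$ queries. At most $N/16$ clients are not light. We treat the output $\hat\theta_i$ as one additional, final query to client $i$, whose answer is unused. For randomized algorithms we draw a random instance, so it suffices to fix the algorithm's internal randomness.

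Fix $0<\rho\le R$ and put $\eta=\rho/(32M)$. A *piece* is an affine function $\langle v,x\rangle-t\eta$ with $\|v\|\le1$ and $t\ge0$. A finite set $\mathcal P$ of pieces defines

$$\phi(x)=\max\Big\{2(\|x\|-R)_+-\rho,\ \max_{\ell\in\mathcal P}\ell(x)\Big\},$$

$$\tilde\phi(x)=\min_y\Big\{\phi(y)+\frac4\eta\|x-y\|^2\Big\},\qquad f=\frac{L\eta}{8}\tilde\phi .$$

**Lemma 4.**

*(a) The function $f$ satisfies Assumption 1. Moreover, $\max\{-\rho,\phi-\eta/4\}\le\tilde\phi\le\phi$ and $\phi(0)\le0$.*

*(b) Deleting pieces does not change $f(x)$ or $\nabla f(x)$ if, at $x$, each deleted piece is at least $\eta/2$ below some retained piece.*

*(c) If $\|x\|\ge4R$, then $\phi(x)\ge0$, and $f(x)$ and $\nabla f(x)$ do not depend on $\mathcal P$.*

*Proof.* The function $\phi$ is convex and $2$-Lipschitz, and $\tilde\phi$ is its Moreau envelope with parameter $\eta/8$. This gives (a). It also shows that the minimizing $y$ lies within $\eta/4$ of $x$. So the value and gradient at $x$ depend only on the restriction of $\phi$ to that ball.

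On that ball each piece changes by at most $\eta/4$, which proves (b). In case (c), every $y$ in the ball has $\|y\|\ge3R$. Then $2(\|y\|-R)-\rho\ge\|y\|$, which dominates every piece. ∎

In each construction below we exhibit $\Theta\in\mathcal C(K,\delta,D)$ such that

$$\frac1N\sum_i\big(\tilde\phi_i(\hat\theta_i)-\tilde\phi_i(\theta_i)\big)\ge\frac\rho8, \tag{7}$$

in expectation when the instance is random. The excess loss is then at least $L\rho^2/(2048M)$.

### B.2 Personalization and Learning the Contexts

We prove part 1. Index the coordinates by $[N]\times[M]\times[Q]$, where $Q$ is large. Draw independent uniform indices $J_{i,t}\in[Q]$, and let $v_{i,t}$ be the basis vector of coordinate $(i,t,J_{i,t})$. Client $i$ has the pieces $\langle v_{i,t},x\rangle-t\eta$ for $t\in[M]$.

For a radius $s>0$, put $\rho=s/\sqrt M$ and $y_i=-\rho\sum_tv_{i,t}$. The vectors $y_i$ are orthogonal and have norm $s$. We use two choices of $s$.

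- If $\delta>0$, take $s=R=\delta$, all centers equal to $0$, and $\theta_i=y_i$.
- Take $s=D/\sqrt{\lceil N/K\rceil}$ and $R=D$. Split the clients into at most $K$ groups of size at most $\lceil N/K\rceil$. The center of a group is the sum of its vectors $y_i$, and $\theta_i$ is the center of client $i$'s group.

In both cases $\Theta\in\mathcal C(K,\delta,D)$ and $\phi_i(\theta_i)=-\rho$. So $\theta_i$ minimizes $f_i$.

Consider a truncated run in which the $t$-th query to each client is answered using only its first $\min\{t,M\}$ pieces. In this run, the $t$-th query $x$ to client $i$ is independent of $J_{i,t'}$ for $t'\ge t$. If $\|x\|<4R$, then $x$ has at most $256R^2/\eta^2$ coordinates exceeding $\eta/4$ in absolute value.

For large $Q$, a union bound therefore shows that with probability at least $1/2$, all such queries satisfy

$$|\langle v_{i,t'},x\rangle|\le\eta/4\qquad\text{for }t\le t'\le M.$$

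On this event, each omitted piece is at least $\eta/2$ below piece $t$ at $x$. By Lemma 4(b,c), the truncated run equals the true run. Every light client then has $\tilde\phi_i(\hat\theta_i)\ge-M\eta-\eta/2\ge-\rho/8$.

All summands in (7) are nonnegative, so their expected average is at least $\frac12\cdot\frac{15}{16}\cdot\frac78\rho\ge\rho/8$. The excess loss is thus at least $cLs^2/T^2$. The two choices give $s^2=\delta^2$ and $s^2\ge\frac12D^2\min\{1,K/N\}$. Taking the larger proves part 1. ∎

### B.3 Identifying the Context: Deterministic Algorithms

We prove part 2. Set

$$h=\min\{T,\lfloor\log_2K\rfloor\},\qquad m=2\Big\lceil\frac Mh\Big\rceil,\qquad\rho=\frac{D}{m\sqrt h},\qquad R=D.$$

Use $h$ blocks of $m$ coordinates, with basis vectors $e_{l,j}$, and put

$$v_{l,j}=e_{l,j}-\frac1m\sum_{j'=1}^me_{l,j'} .$$

**The adversary.** Each client is treated separately. A pair $(l,j)$ is *available* if it has not been chosen and fewer than $m/2$ pairs have been chosen in block $l$.

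At the client's $t$-th query $x$, for $t\le M$, the adversary chooses an available pair maximizing $\langle v_{l,j},x\rangle$. One exists because $M\le hm/2$. It adds the piece $\langle v_{l,j},\cdot\rangle-t\eta$. Every query is answered using the pieces added so far.

A pair chosen later was already available at time $t$, so its piece is at least $\eta$ below piece $t$ at $x$. By Lemma 4(b), all answers agree with the final function.

**The algorithm's loss.** Consider the output $x$ of a light client, and a block $l$ that has an available pair at that time. Since $\sum_jv_{l,j}=0$, some $j$ has $\langle v_{l,j},x\rangle\ge0$. Either this pair was chosen earlier, or the pair chosen now also has a nonnegative inner product with $x$.

Thus $\phi_i(x)\ge-M\eta$ and $\tilde\phi_i(x)\ge-\rho/8$. The other clients have value at least $-\rho$, so

$$\frac1N\sum_i\tilde\phi_i(\hat\theta_i)\ge-\frac{3\rho}{16}.$$

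**The comparator.** For a word $a\in[m]^h$, let

$$\omega_a=\frac D{\sqrt h}\sum_le_{l,a_l}.$$

This vector has norm $D$, and $\langle v_{l,j},\omega_a\rangle=-\rho$ whenever $j\ne a_l$. Say that $a$ *serves* client $i$ if none of the pairs $(l,a_l)$ was chosen for that client. In that case $\phi_i(\omega_a)=-\rho$.

A uniformly random word serves a given client with probability at least $2^{-h}$. Since $K-1\ge2^{h-1}$, at least one of $K-1$ independent words serves it with probability at least $1-e^{-1/2}>1/3$. Hence some $K-1$ words together serve at least $N/3$ clients.

Use these words and the origin as the $K$ centers. Give each served client a center that serves it, and give the other clients the origin. This comparator has zero $k$-means cost and average value at most $-\rho/3$. Since $\frac13-\frac3{16}>\frac18$, inequality (7) holds. Finally, $m\le4M/h$, so the excess loss is at least $cLD^2h/T^3$.

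**Exact minimizers.** If $K\ge\max\{4,\ln^2(2N)\}$, use $h=\min\{T,\lfloor\frac12\log_2K\rfloor\}$ instead. Then $K$ independent words all fail to serve a given client with probability at most $e^{-\sqrt K}\le1/(2N)$. Some $K$ words therefore serve every client, and the comparator minimizes every loss. ∎

### B.4 Identifying the Context: Randomized Algorithms

We prove part 3. The previous adversary does not apply, because a randomized algorithm could guess a serving word. We instead hide the useful context at a leaf of a deep tree.

**The instance.** Take a complete binary tree with root $o$ and depth $b=\lceil C\ln(2NT)\rceil$. Work in the space of *flows*: vectors $x$ indexed by the nodes, such that the value at each internal node is the sum of the values at its two children. Give this space the inherited Euclidean norm. Set

$$\kappa=\frac1{4Mb},\qquad\beta=\frac\kappa{64},\qquad\rho=\frac{\beta D}{2\sqrt{b+1}},\qquad R=D,$$

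and write $\ell_{v,t}(x)=\frac12(x_v-\beta x_o)-t\eta$.

Draw one uniformly random leaf $a$, shared by all clients. Client $i$ has the following pieces:

- the *guard* $\ell_0(x)=-\frac\beta2x_o-2M\eta$;
- $\ell_{v,2M+1}$ for every leaf $v\ne a$;
- $\ell_{v,t}$ for each internal node $v$ and each $t\in[2M]$ whose coin equals $1$.

The coins are independent $\mathrm{Bernoulli}(\kappa)$ variables, indexed by $(i,v,t)$.

**The comparator.** Let $\omega$ be $D/\sqrt{b+1}$ times the indicator of the path from $o$ to $a$. It is a flow of norm $D$. With probability at least $1/2$, all $2Mb$ of client $i$'s coins on this path are zero. In that case $\phi_i(\omega)=-\rho$ and we set $\theta_i=\omega$. Otherwise we set $\theta_i=0$.

This comparator uses two centers, has zero $k$-means cost, and has expected average value at most $-\rho/2$.

**The leaf stays hidden.** Consider the *null run*, in which every client also has the piece of leaf $a$. This run is independent of $a$.

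A point of norm below $4D$ has at most $16D^2/\eta^2$ leaves with $x_v>\eta$. If $x_a\le\eta$, the piece of leaf $a$ is at least $\eta/2$ below the guard at $x$. There are at most $2NT$ queries, including outputs. By Lemma 4(b,c), the true run and the null run have the same queries and answers, except with probability at most

$$\frac{32NTD^2}{\eta^2\,2^b}\le\frac1{16}.$$

The last inequality holds for a large universal $C$, because $D/\eta=2^{14}M^2b\sqrt{b+1}$.

**Few coins are inspected.** Fix a client in the null run, and condition on the coins of all other clients. Answer each query $x$ in two steps.

1. *Search.* Inspect previously uninspected coins in decreasing order of $\ell_{v,t}(x)$ until one equals $1$. Let $A$ be the value of its piece at $x$. If no such coin is found, all coins are now known.
2. *Window.* Inspect all remaining coins with $\ell_{v,t}(x)>A-\eta/2$.

By Lemma 4(b), the answer depends only on inspected coins. Conditionally on all inspections, the other coins remain independent $\mathrm{Bernoulli}(\kappa)$ variables.

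A window step inspects at most one coin per node, since the pieces of a node differ by at least $\eta$. A search step inspects at most $1/\kappa$ coins in conditional expectation. By Markov's inequality, with probability at least $31/32$, the first $M$ search steps inspect at most $32M/\kappa$ coins in total.

**The output fails.** Suppose that the client is light, that this bound on the searches holds, and that its output is $x$. Consider the inspections made before the output is produced.

If $x_o\le0$, the guard gives $\phi_i(x)\ge-2M\eta$. If some leaf has $x_v\ge\beta x_o$, its piece gives $\phi_i(x)\ge-(2M+1)\eta$.

Otherwise, let $\mathcal H$ be the connected component of the root among the nodes with $x_v\ge\beta x_o$. It consists of internal nodes and has $|\mathcal H|+1$ children outside it. The values of these children are each below $\beta x_o$, and they sum to $x_o$. Since $1/\beta$ is an integer,

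$$|\mathcal H|\ge\frac1\beta=\frac{64}\kappa .$$

Of the $2M|\mathcal H|$ coins at these nodes, the number still uninspected is at least

$$2M|\mathcal H|-M|\mathcal H|-\frac{32M}\kappa\ge\frac{32M}\kappa .$$

One of them equals $1$, except with conditional probability at most $e^{-32M}\le1/32$. Its piece gives $\phi_i(x)\ge-2M\eta$. In all three cases, therefore, $\tilde\phi_i(x)\ge-(2M+1)\eta-\eta/4\ge-\rho/8$.

**Conclusion.** There are three exceptions to this bound: the two runs differ, the client is not light, or one of the two coin estimates fails. Each has probability at most $1/16$, averaged over clients. The algorithm's expected average value is thus at least $-\rho/8-3\rho/16=-5\rho/16$.

The comparator's expected average value is at most $-\rho/2$, so (7) holds. Since $\rho^2\asymp D^2/(T^2b^3)$, the expected excess loss is at least $cLD^2/\big(T^3\ln^3(2NT)\big)$. ∎
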